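# Constrained Independent Component Analysis Over Finite Alphabets: Polynomial-Time Recovery for Most Source Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized independent component analysis (ICA) seeks an invertible, possibly nonlinear, transformation that makes the $n$ components of a $q$-ary random vector independent. The general algorithms for it read all $q^n$ probabilities. Painsky, Rosset and Feder proposed to let each output depend on at most $r$ observed components, and left the efficient search over such transformations open for $r>2$. We solve this problem when a transformation of this kind with independent outputs exists and the source distributions are typical. Fix $q$ and $r$. For every such transformation, and for all but an $\eta$ fraction of the source distributions, we recover it exactly, up to order and relabeling, with $\mathrm{poly}(n/\eta)$ samples and time. No algebraic form is assumed, and one observed component may enter any number of outputs. The result holds whenever the source distributions are drawn independently from priors of bounded density whose mean is the uniform distribution. We show that the condition on the mean cannot be dropped: for binary sources and $r=4$, exact recovery may then require $2^{\Omega(n^{1/4})}$ samples. Even without this condition, minimizing the sum of marginal entropies over the same transformations recovers the values of the sources from polynomially many samples, although we have no efficient algorithm for that case.

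## I. Introduction

Independent component analysis is the task of recovering independent sources from samples of an unknown mixture of them. Over a finite alphabet the mixture is traditionally taken to be linear, or to have some other prescribed algebraic form. Following Barlow [1], Painsky, Rosset and Feder [2] allowed an arbitrary invertible mixture. The price is that both the input and the output of the problem are tables with $q^n$ entries.

For this reason they also introduced a constrained problem [2, Sec. V], in which each recovered component is a function of at most $r$ observed components. We call such functions *$r$-local*. The solution now has a short description, so one may hope to find it in time polynomial in $n$. In the binary case with $r=2$ all feasible transformations are linear. For $r>2$ they form an exponentially large set, with no evident way of passing from one member to another.

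In this work we show that this set need not be searched. For fixed $q$ and $r$ there are only polynomially many candidates for a single source. When a solution exists and the source distributions are typical, the true sources can be picked out of these candidates by looking at two candidates at a time. To our knowledge, this is the first polynomial-time algorithm that recovers an arbitrary local unmixing transformation from samples.

The algorithm rests on two facts. First, two functions that both depend on one source are typically dependent on each other. In contrast, a mixture of two sources is dependent on two functions that are independent of each other, namely those two sources. This gives a test which every source passes.

The test is also passed by functions that involve many sources, each with an effect too small to measure. Such functions are unavoidable, since the inverse of a local transformation can be very complicated. The second fact, which is our main technical result, is that they typically behave like noisy copies of a single source, with a doubly stochastic noise. They are therefore closer to uniform than that source, and can be discarded.

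Section II reviews earlier work. Section III states and proves the recovery theorems. Section IV studies what happens when the prior on the sources is not centered at the uniform distribution. Section V describes applications.

## II. Previous Work

Barlow [1] proposed to find a factorial code by minimizing the sum of marginal entropies. Yeredor [3] and Gutch et al. [4] studied linear mixtures over finite fields. Their entropy-based methods use the fact that a linear combination of independent sources has at least the entropy of each source in it. This fails for nonlinear functions: the majority of three equally biased bits is more biased than each of them.

Painsky, Rosset and Feder [2] recovered binary sources from an arbitrary invertible mixture in $O(n2^n)$ operations, given the exact probabilities. For the constrained problem they gave a heuristic over linear maps and a branching procedure whose analysis was left open. They later studied the average redundancy of the unconstrained problem under a uniform prior on the joint distribution [5].

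Over the reals, Comon [6] showed that pairwise independence identifies a linear mixture of non-Gaussian sources, while Hyvärinen and Pajunen [7] showed that nonlinear mixtures are not identifiable. Identifiability can be restored by nonstationarity or auxiliary variables [8], with recent finite-sample bounds [9], or by sparsity conditions on the mixing function [10]. These results concern continuous sources, and they do not provide a polynomial-time method for finding the unmixing function.

In our setting the observed vector is a Markov random field with interactions of order $r$. The algorithms of Klivans and Meka [11] and of Hamilton, Koehler and Moitra [12] learn such fields with a sample size exponential in the total interaction at one variable. Here that quantity may be linear in $n$. Moreover, the mixing map may be hard to compute even when the unmixing map is known: Applebaum, Ishai and Kushilevitz [13] showed that 4-local one-way permutations exist if there are one-way permutations in $\mathrm{NC}^1$.

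Several ideas in our proofs have earlier sources. Miklau and Suciu [14] proved that two events are independent under all product distributions only if they depend on disjoint sets of variables. Lemma 2 is a quantitative relative of this fact. The test in our algorithm looks for vertices whose neighbors are pairwise adjacent, a device familiar from the study of marginal dependence graphs [15]. Kalai, Samorodnitsky and Teng [16] used anti-concentration of multilinear polynomials to pass from high-order to low-order correlations under a randomly perturbed product distribution. We use the same step in Lemma 3. The extrapolation in the Appendix is in the spirit of the work of Moitra and Saks on population recovery [17].

## III. Constrained Independent Component Analysis

We write $[q]=\{1,\dots,q\}$ with $q\ge2$, and $U$ for the uniform distribution on $[q]^n$. Vectors of random variables are underlined. The letter $P$ denotes the distribution of the data, while $\Pr$ and $\mathbb E$ refer to the random choice of the source distributions. The function $\log$ has base 2.

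### A. Problem Formulation

A map $g:[q]^n\to[q]^m$ is *balanced* if all its fibers have the same size. For $m=n$ this means that $g$ is invertible. Let $g=(g_1,\dots,g_m)$ be balanced, with $1\le m\le n$, and let $\pi=(\pi_1,\dots,\pi_m)$ be distributions on $[q]$. We observe independent samples of a vector $\underline X$ with distribution

$$P(x)=q^{m-n}\prod_{i=1}^m\pi_i(g_i(x)).\tag{1}$$

The *sources* $Y_i=g_i(\underline X)$ are independent with distributions $\pi_i$. Given $\underline Y$, the vector $\underline X$ is uniform on the corresponding fiber. The case $m=n$ is the model of [2]. For $m<n$ the mixture contains $n-m$ additional uniform sources, which need not be local and which we do not try to recover. None of $g$, $\pi$ and $m$ is known.

At best, the sources can be recovered up to their order and a relabeling of the letters of each. Even this requires an assumption on $\pi$. For example, if $\pi_1=\pi_2$, then exchanging $Y_1$ and $Y_2$ whenever $Y_3=1$ produces another independent representation.

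We therefore fix $g$ arbitrarily and draw $\pi$ at random. A prior is *$K$-smooth* if $\pi_1,\dots,\pi_m$ are independent and each has density at most $K$ with respect to the uniform probability measure on the simplex. It is *centered* if $\mathbb E\,\pi_i(a)=1/q$ for all $i$ and $a$. The uniform prior is centered and 1-smooth. Another example is obtained by taking arbitrary distributions, perturbing each by a constant amount, and permuting its letters at random.

**Theorem 1.** *Fix $q$ and $K$. There are a constant $A$ and an algorithm which, given $n$, $r$ and $\eta\in(0,1/2]$, uses at most*

$$\big(n^rq^{q^r}/\eta\big)^{Ar}$$

*samples and operations, and has the following property. Let $g$ be any balanced map with $r$-local components, and let $\pi$ be drawn from a centered $K$-smooth prior. With probability at least $1-\eta$, the drawn $\pi$ is such that the algorithm outputs exactly the functions $g_1,\dots,g_m$, up to order and relabeling, with probability at least $1-\eta$ over the samples.*

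The exceptional set of $\pi$ may depend on $g$. The case $m=1$, $q=2$ contains the learning of an $r$-sparse parity with noise, for which the best known algorithms take time $n^{\Omega(r)}$ [18]. An exponent that grows with $r$ is therefore to be expected.

The same algorithm applies without locality, at a quasi-polynomial cost. A *dictionary* is a known list $\mathcal F$ of $M$ balanced functions $[q]^n\to[q]$ that includes $g_1,\dots,g_m$. In particular $m\le M$. Evaluating a member of the list counts as one operation.

**Theorem 2.** *Fix $q$ and $K$. There are a constant $A$ and an algorithm which, given $\mathcal F$ and $\epsilon,\eta\in(0,1/2]$, uses at most $(M/\epsilon\eta)^{A\log 2n}$ samples and operations, and has the following property. Let $g$ be any balanced map with components in $\mathcal F$, and let $\pi$ be drawn from a centered $K$-smooth prior. With the same probabilities as in Theorem 1, the algorithm outputs $m$ functions which, after reordering and relabeling, satisfy $P(f(\underline X)\ne\underline Y)\le\epsilon$.*

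For Theorem 1 the dictionary consists of all balanced $r$-local functions, so that $M\le n^rq^{q^r}$. We prove the two theorems together.

The proof uses three quantities. For $f,h\in\mathcal F$ let

$$\Delta(f,h)=\max_{b,c}\big|P(f=b,h=c)-P(f=b)P(h=c)\big|,$$

$$V(f)=\sum_b\big(P(f=b)-1/q\big)^2,$$

$$J_i(f)=\max_{a,a',b}\big|P(f=b\mid Y_i=a)-P(f=b\mid Y_i=a')\big|.$$

The *dependence* $\Delta$ and the *non-uniformity* $V$ can be estimated from samples. The *sensitivity* $J_i$ appears only in the analysis. It does not involve $\pi_i$, and the definitions give

$$\tfrac12\min_a\pi_i(a)\,J_i(f)\le\Delta(f,g_i)\le J_i(f).\tag{2}$$

### B. Dependence Through a Common Source

For a polynomial on a simplex, or on a product of simplices, we write $\|\cdot\|$ for its maximal absolute value.

**Lemma 1.** *Let the prior be $K$-smooth.*

*(i) If $p\not\equiv0$ is a polynomial in $\pi_i$ of degree at most $d\in\{1,2\}$, then $\Pr\big(|p(\pi_i)|\le t\|p\|\big)\le4qKt^{1/d}$ for all $t>0$.*

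*(ii) Let $H$ be a function of at most $k$ of the $\pi_i$ that is affine in each of them, and let $0<\zeta<1$. With probability at least $1-\zeta$,*

$$\|H\|\le(8qK)^{2k}\zeta^{-2}|H(\pi)|.$$

*Proof.* We use the Remez inequality of Brudnyi and Ganzburg [19]. If $E$ is a subset of relative volume $v>0$ of a convex body of dimension $s$, then a polynomial of degree at most $d$ is bounded on the body by $(4s/v)^d$ times its supremum on $E$. Taking $E=\{|p|\le t\|p\|\}$ gives $v\le4qt^{1/d}$, which proves (i).

For affine $p$, integrating (i) gives

$$\mathbb E|p|^{-1/2}\le(1+4qK)\|p\|^{-1/2}\le8qK\|p\|^{-1/2}.$$

To prove (ii), assume $H\not\equiv0$ and start from a point where $|H|$ is maximal. Replace its arguments by the random $\pi_i$, one at a time, and let $H_j$ be the value after $j$ replacements. Given the earlier arguments, $H_j$ is an affine function of the new one, with maximal absolute value at least $|H_{j-1}|$. Hence $\mathbb E|H_j|^{-1/2}\le8qK\,\mathbb E|H_{j-1}|^{-1/2}$. Iterating and applying Markov's inequality proves (ii). $\blacksquare$

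From now on we set

$$\rho=\frac{\eta}{16q^3KM}.$$

**Lemma 2.** *Let the prior be $K$-smooth. With probability at least $1-\eta/2$, the following hold for all $i$, all $a\ne a'$ and all $h,h'\in\mathcal F$:*

$$\pi_i(a)\ge\rho,\qquad|\pi_i(a)-\pi_i(a')|\ge\rho,\tag{3}$$

$$\Delta(h,h')\ge\rho^6J_i(h)J_i(h').\tag{4}$$

*Proof.* The conditions (3) involve at most $q^2M$ affine functions, each with maximal absolute value 1. By Lemma 1(i), one of them fails with probability at most $4q^3KM\rho=\eta/4$.

For (4), fix $i,h,h'$ and condition on all $\pi_j$ with $j\ne i$. We may assume that $J_i(h)J_i(h')>0$. Let $b$ and $c$ be the letters that attain these two sensitivities, and put

$$u(a)=P(h=b\mid Y_i=a),\quad v(a)=P(h'=c\mid Y_i=a),\quad w(a)=P(h=b,h'=c\mid Y_i=a).$$

Then $\Delta(h,h')\ge|p(\pi_i)|$, where $p(z)=\langle w,z\rangle-\langle u,z\rangle\langle v,z\rangle$. For any $z,z'$ in the simplex,

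$$p(z)+p(z')-2p\Big(\frac{z+z'}2\Big)=-\frac12\langle u,z-z'\rangle\langle v,z-z'\rangle.\tag{5}$$

The differences $z-z'$ form a convex set. It contains vectors $e,e'$ with $\langle u,e\rangle=J_i(h)$ and $\langle v,e'\rangle=J_i(h')$. If $|\langle v,e\rangle|\ge J_i(h')/3$, use $e$ in (5). If $|\langle u,e'\rangle|\ge J_i(h)/3$, use $e'$. Otherwise use $(e+e')/2$. In every case the product of the two inner products is at least $J_i(h)J_i(h')/9$ in absolute value, so

$$\|p\|\ge J_i(h)J_i(h')/72.$$

By Lemma 1(i), inequality (4) fails with probability at most $4qK\sqrt{72}\,\rho^3\le\eta/(4M^3)$. There are at most $M^3$ triples $i,h,h'$. $\blacksquare$

### C. Functions That Are Sensitive to One Source

Suppose that $f$ has a very small sensitivity to every source other than $Y_i$. It may still depend heavily on those sources. We show that the channel from $Y_i$ to $f$ is then nearly the same as it would be if all the other sources were uniform.

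This does not follow from continuity, since the $\pi_j$ are far from uniform. The proof first expresses the difference between the two channels through derivatives of logarithmic order at the point $\pi$. It then shows that locality leaves only polynomially many relevant derivatives, and bounds each of them by a sensitivity.

**Lemma 3.** *Let the prior be centered and $K$-smooth. There is a constant $A_0=A_0(q,K)\ge1$ with the following property. For every $f:[q]^n\to[q]$, every $i$ and every $\gamma\in(0,1/2]$, with probability at least $1-\gamma$,*

$$\max_{a,b}\big|P(f=b\mid Y_i=a)-U(f=b\mid g_i=a)\big|\le\gamma+\gamma^{-A_0\nu}\max_{j\ne i}J_j(f),\tag{6}$$

*where $\nu=\log2n$. If $f$ and all the $g_j$ are $r$-local, the same holds with $\nu=r$.*

*Proof.* Implied constants depend only on $q$ and $K$. Fix $a$ and $b$. We show that (6) fails for this pair with probability at most $\gamma/q^2$. All index sets below are subsets of $[m]\setminus\{i\}$.

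*Step 1: an orthogonal expansion.* For $y=(y_j)_{j\ne i}$ define

$$F(y)=P(f=b\mid Y_i=a,\ Y_j=y_j\text{ for all }j\ne i).$$

By (1), this function does not depend on $\pi$. Let $E_j$ denote uniform averaging over $y_j$, and let

$$F_S=\prod_{j\in S}(\mathrm{Id}-E_j)\prod_{j\notin S}E_j\,F.$$

The function $F_S$ depends only on $y_S$ and has zero average in each of these coordinates. Also $F=\sum_SF_S$ and $\sum_S\|F_S\|_2^2\le1$, where the norm is taken under the uniform distribution. Let $B_S$ be the expectation of $F_S$ under $\prod_j\pi_j$. Then

$$P(f=b\mid Y_i=a)-U(f=b\mid g_i=a)=\sum_{S\ne\emptyset}B_S.\tag{7}$$

The random variable $B_S$ is affine in each $\pi_j$ with $j\in S$, and vanishes when that $\pi_j$ is uniform. Since the prior is centered, $\mathbb E\,B_SB_{S'}=0$ for $S\ne S'$.

Next let $\varphi$ be a function on $[q]$ with zero uniform average. Centering gives

$$\mathbb E\langle\varphi,\pi_j\rangle^2=\|\varphi\|_2^2-\mathbb E\operatorname{Var}_{\pi_j}(\varphi).$$

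We have $\operatorname{Var}_{\pi_j}(\varphi)\ge q\min_c\pi_j(c)\,\|\varphi\|_2^2$. By Lemma 1(i), $\min_c\pi_j(c)\ge1/(8q^2K)$ with probability at least $1/2$. Therefore

$$\mathbb E\langle\varphi,\pi_j\rangle^2\le\theta^2\|\varphi\|_2^2,\qquad\text{where }\theta^2=1-\frac1{16qK}.$$

Taking the tensor product of these positive semidefinite forms yields $\mathbb EB_S^2\le\theta^{2|S|}\|F_S\|_2^2$. Consequently, for any real numbers $\alpha_S$,

$$\mathbb E\Big(\sum_S\alpha_SB_S\Big)^2\le\max_{S:\,F_S\ne0}\alpha_S^2\,\theta^{2|S|}.\tag{8}$$

*Step 2: extrapolation.* Put $t=1-\theta$. Choose an integer $k=O(\log(1/\gamma))$, $k\ge1$, with $(\theta^k/t)^2\le\gamma^3/(2q^2)$. Then choose an integer $k'=O(k)$ with $(2/t)^k(1-t^2)^{k'}\le\theta^k$.

By Lemma 4 in the Appendix there are numbers $c_0=1,c_1,\dots,c_k$ with

$$|c_j|\le\frac{2^j}t,\qquad\Big|\sum_{j=0}^kc_j\binom sj\Big|\le\frac{\theta^{k-s}}t\quad\text{for all integers }s\ge1.\tag{9}$$

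Let $\mathcal T$ be the family of sets $T$ with $1\le|T|\le k$ that are contained in some $S$ with $|S|\le k'$ and $F_S\ne0$. This family does not depend on $\pi$. Put $D_T=\sum_{S\supseteq T}B_S$ and

$$R=\sum_{S\ne\emptyset}B_S+\sum_{T\in\mathcal T}c_{|T|}D_T.\tag{10}$$

The coefficient of $B_S$ in $R$, for $S\ne\emptyset$, is $\alpha_S=1+\sum_{T\in\mathcal T,\,T\subseteq S}c_{|T|}$.

Let $s=|S|\ge1$ and $F_S\ne0$. If $s\le k'$, then $\alpha_S=\sum_jc_j\binom sj$, so $|\alpha_S|\theta^s\le\theta^k/t$ by (9). If $s>k'$, then

$$|\alpha_S|\theta^s\le\frac{\theta^s}t\sum_{j\le k}2^j\binom sj\le\frac{\theta^s}t\Big(\frac2t\Big)^k(1+t)^s=\frac1t\Big(\frac2t\Big)^k(1-t^2)^s\le\frac{\theta^k}t.$$

By (8) and Markov's inequality, $|R|\le\gamma$ except with probability $\gamma/(2q^2)$. If $\mathcal T$ is empty, we are done.

*Step 3: the size of $\mathcal T$.* In general $|\mathcal T|\le(2n)^k$. Suppose now that $f$ and all the $g_j$ are $r$-local. The uniform average of $F$ with $y_T$ held fixed equals

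$$q^{|T|+1}\,U\big(f=b,\ g_i=a,\ g_j=y_j\text{ for }j\in T\big).$$

This event involves at most $r(|T|+2)$ observed components, so its probability is an integer multiple of $q^{-r(|T|+2)}$. The function $F_S$ is a signed sum of these averages over $T\subseteq S$. Its values are therefore integer multiples of $q^{-r(|S|+2)}$, and

$$F_S\ne0\quad\Longrightarrow\quad\|F_S\|_2^2\ge q^{-|S|-2r(|S|+2)}.$$

Since $\sum_S\|F_S\|_2^2\le1$, at most $q^{k'+2r(k'+2)}$ sets of size at most $k'$ have $F_S\ne0$. Each of them has at most $2^{k'}$ subsets. In both cases we obtain

$$|\mathcal T|\le\gamma^{-O(\nu)}.\tag{11}$$

*Step 4: from $D_T$ to a sensitivity.* Fix $T\in\mathcal T$ and $j\in T$. Condition on all $\pi_l$ with $l\notin T\cup\{i\}$. This determines the function

$$G(y_T)=P(f=b\mid Y_i=a,\ Y_T=y_T).$$

Since $\sum_{S\supseteq T}F_S=\prod_{l\in T}(\mathrm{Id}-E_l)F$, we have

$$D_T=\sum_{y_T}G(y_T)\prod_{l\in T}\big(\pi_l(y_l)-1/q\big).$$

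Let $\omega$ be the largest change in $G$ caused by changing $y_j$ alone, and let $c,c'$ be two values of $y_j$ that attain it. Each vector $\pi_l-1/q$ has sum zero and $\ell_1$ norm at most 2. Hence $|D_T|\le2^k\omega$.

Now consider

$$H=P(f=b\mid Y_j=c)-P(f=b\mid Y_j=c').$$

It is a function of the $\pi_l$ with $l\in(T\setminus\{j\})\cup\{i\}$. There are at most $k$ of these, and $H$ is affine in each. Substituting point masses shows that $\|H\|\ge\omega$, while $|H(\pi)|\le J_j(f)$. By Lemma 1(ii), except with probability $\zeta$,

$$|D_T|\le2^k(8qK)^{2k}\zeta^{-2}J_j(f).$$

Take $\zeta=\gamma/(2q^2|\mathcal T|)$ and apply a union bound over $\mathcal T$. Except with probability $\gamma/(2q^2)$,

$$\Big|\sum_{T\in\mathcal T}c_{|T|}D_T\Big|\le\gamma^{-O(1)}|\mathcal T|^3\max_{j\ne i}J_j(f).$$

Together with (7), (10) and (11), this proves (6). $\blacksquare$

### D. The Separation Algorithm

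For Theorem 1 take $\nu=r$ and $\epsilon=q^{-2r}$. For Theorem 2 take $\nu=\log2n$. Define

$$\gamma=\frac{\epsilon\rho^4}{500q},\qquad\tau=\frac\rho4\,\gamma^{1+A_0\nu},\qquad\delta=\frac{\rho^6\tau^2}{10},\qquad\beta=\frac{\rho^2}{16q}.$$

Notice that $\delta\le\tau/2$ and $\delta\le\gamma$.

> **Algorithm 1. Constrained ICA via pairwise dependence**
>
> 1. Compute estimates $\hat\Delta(f,h)$ and $\hat V(f)$, with error at most $\delta$, for all $f,h\in\mathcal F$. Set $\mathcal L\leftarrow\mathcal F$.
> 2. Remove from $\mathcal L$ every $f$ for which there are $h,h'\in\mathcal F$ with $\hat\Delta(f,h)\ge\tau$, $\hat\Delta(f,h')\ge\tau$ and $\hat\Delta(h,h')\le\delta$.
> 3. Remove from $\mathcal L$ every $f$ with $\hat V(f)<\rho^2/4$.
> 4. While $\mathcal L$ is not empty, output a member $f$ with the largest $\hat V(f)$. Remove $f$, and remove every $h$ with $\hat\Delta(f,h)\ge\beta$.

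*Proof of Theorems 1 and 2.* Call $\pi$ *good* if (3) and (4) hold, and if (6) holds for all $f\in\mathcal F$ and all $i$. By Lemmas 2 and 3, $\pi$ is good with probability at least $1-\eta/2-M^2\gamma\ge1-\eta$. Fix a good $\pi$.

Line 1 succeeds if the probabilities $P(f=b,h=c)$ and $P(f=b)$ are all estimated within $\delta/3$. By Hoeffding's inequality, $O(\delta^{-2}\log(M/\eta))$ samples achieve this with probability at least $1-\eta$. Since $1/\delta\le(M/\epsilon\eta)^{O(\nu)}$, the stated bounds on samples and operations follow. We assume from now on that line 1 succeeds.

*Every source survives lines 2 and 3.* Suppose that $\hat\Delta(g_i,h)$ and $\hat\Delta(g_i,h')$ are at least $\tau$. By (2), both $J_i(h)$ and $J_i(h')$ are at least $\tau/2$. By (4),

$$\hat\Delta(h,h')\ge\rho^6\tau^2/4-\delta>\delta.$$

So $g_i$ survives line 2. By (3) we have $V(g_i)\ge\rho^2/2$, so it also survives line 3.

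*Every survivor belongs to one source.* Let $f$ survive both lines. At most one index $i$ has $\Delta(f,g_i)\ge2\tau$, since two independent sources would otherwise serve as $h$ and $h'$ in line 2. Let $i$ be that index, or any index if there is none. By (2) and (3),

$$J_j(f)\le4\tau/\rho=\gamma^{1+A_0\nu}\le\gamma\qquad\text{for all }j\ne i.\tag{12}$$

Put $W(a,b)=U(f=b\mid g_i=a)$. This matrix is doubly stochastic, because $f$ and $g_i$ are balanced. By (6) and (12),

$$\big|P(f=b\mid Y_i=a)-W(a,b)\big|\le2\gamma\qquad\text{for all }a,b.\tag{13}$$

Averaging (13) uniformly over $a$ gives $|P(f=b)-1/q|\le J_i(f)+2\gamma$.

On the other hand, line 3 ensures that $V(f)\ge\rho^2/5$. So some $b$ has $|P(f=b)-1/q|\ge\rho/(2q)$, and therefore $J_i(f)\ge\rho/(4q)$. Using (2) again,

$$\Delta(f,g_i)\ge2\beta,\qquad\Delta(f,g_j)\le\gamma\quad\text{for all }j\ne i.\tag{14}$$

These inequalities determine $i$. They divide the survivors into $m$ classes, and $g_i$ lies in class $i$.

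*Each round of line 4 outputs one source and removes its class.* Assume inductively that $\mathcal L$ is a union of whole classes. Let the selected function $f$ lie in class $i$. Then $g_i\in\mathcal L$, so $V(f)\ge V(g_i)-2\delta$.

By (13), the distribution of $f$ is within $2\gamma$ of $\pi_iW$ in each entry. The non-uniformity of a distribution is the sum of its squared entries minus $1/q$. Hence

$$\sum_a\pi_i(a)^2-\sum_b(\pi_iW)(b)^2\le4\gamma+2\delta\le6\gamma.$$

Since $W$ is doubly stochastic, the left side equals

$$\frac12\sum_b\sum_{a,a'}W(a,b)W(a',b)\big(\pi_i(a)-\pi_i(a')\big)^2.$$

By (3), this is at least $\frac{\rho^2}2\sum_b\big(1-\max_aW(a,b)\big)$. Let $\sigma(b)$ be a letter attaining the maximum in column $b$. We conclude that

$$\sum_b\big(1-W(\sigma(b),b)\big)\le12\gamma/\rho^2<1/2.$$

Each $W(\sigma(b),b)$ thus exceeds $1/2$. The rows of $W$ sum to 1, so $\sigma$ is a permutation. Using (13) once more,

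$$U(\sigma\circ f\ne g_i)\le12\gamma/\rho^2,\qquad P(\sigma\circ f\ne g_i)\le14\gamma/\rho^2.\tag{15}$$

It follows that, for every $h$,

$$|\hat\Delta(f,h)-\Delta(g_i,h)|\le28\gamma/\rho^2+\delta<\beta-\gamma.$$

By (14), the round removes exactly class $i$. This completes the induction.

The algorithm therefore outputs one function for each source. The second bound in (15) is at most $\epsilon/M$, and a union bound proves Theorem 2. In the local case, $U(\sigma\circ f\ne g_i)$ is an integer multiple of $q^{-2r}$. By (15) it is smaller than $\epsilon=q^{-2r}$, so it is zero. This proves Theorem 1. $\blacksquare$

## IV. Priors That Are Not Centered

We now drop the centering assumption and take $m=n$. This covers arbitrary source distributions subject to a small random perturbation. We show that the values of the sources can still be determined from polynomially many samples, while the transformation itself cannot.

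### A. Stability of the Minimum Entropy Criterion

The criterion of [1], [2] is the total correlation $C(\underline Z)=\sum_jH(Z_j)-H(\underline Z)$, which we measure in nats. The next theorem shows that every near minimizer within the dictionary separates the sources. Its bound is polynomial in $K$, so the perturbation may be polynomially small.

**Theorem 3.** *There is a constant $A_1=A_1(q)$ with the following property. Let $m=n$, let $\epsilon,\eta\in(0,1/2]$, and let $\pi$ be drawn from a $K$-smooth prior. With probability at least $1-\eta$, every invertible $f$ with components in $\mathcal F$ and*

$$C(f(\underline X))\le\Big(\frac{\epsilon\eta}{KM}\Big)^{A_1}$$

*satisfies $P(f(\underline X)\ne\underline Y)\le\epsilon$ after reordering and relabeling.*

*Proof.* Assume (3) and (4). We write $\mathrm{poly}$ for any quantity bounded by a power of $KM/\eta$ whose exponent depends only on $q$. This includes $n$ and $1/\rho$. Put $Z_j=f_j(\underline X)$ and $\xi=C(\underline Z)\le1$. All expectations $E$ in this proof are under $P$.

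The mutual information of any two of the $Z_j$ is at most $\xi$. Pinsker's inequality gives $\Delta(f_j,f_k)\le\sqrt\xi$ for $j\ne k$. By (4), each $i$ has at most one $j$ with $J_i(f_j)>\xi^{1/4}/\rho^3$. We may therefore partition $[n]$ into blocks $I_1,\dots,I_n$, possibly empty, such that

$$\Delta(g_i,f_j)\le\xi^{1/4}/\rho^3\qquad\text{whenever }i\notin I_j.\tag{16}$$

Let $Q(x)=\prod_jP(Z_j=f_j(x))$. This is a probability distribution because $f$ is invertible. Put $\ell=\ln(P/Q)$, so that $\xi=E[\ell+e^{-\ell}-1]$. Every word has probability at least $\rho^n$, and hence $\ell\le n^2\ln(1/\rho)$. The elementary inequality $x+e^{-x}-1\ge x^2/(2+\max(x,0))$ now gives $E\ell^2\le\mathrm{poly}\cdot\xi$.

Let $\varphi_i$ be $\ln\pi_i(Y_i)$ minus its mean. Let $\psi_j$ be $\ln P_{Z_j}(Z_j)$ minus its mean. All these variables are bounded by $\mathrm{poly}$, and

$$\ell-E\ell=\sum_jR_j,\qquad\text{where }R_j=\sum_{i\in I_j}\varphi_i-\psi_j.$$

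For $j\ne k$, the independence of the sources, the bound on $\Delta(f_j,f_k)$ and (16) give $|ER_jR_k|\le\mathrm{poly}\cdot\xi^{1/4}$. Consequently

$$\sum_jER_j^2\le\mathrm{poly}\cdot\xi^{1/4}.\tag{17}$$

By (3), the $q$ values of $\varphi_i$ are at least $\rho$ apart, and each has probability at least $\rho$. Suppose that a block $I_j$ contains two indices $i,i'$, and condition on all other sources. Start with $\varphi_i$ and $\varphi_{i'}$ at their smallest values, and raise first one and then the other, step by step. This produces $2q-1>q$ values of $\sum_{l\in I_j}\varphi_l$ that are at least $\rho$ apart, each of conditional probability at least $\rho^2$.

Since $\psi_j$ takes at most $q$ values, one of these sums is at distance at least $\rho/2$ from all of them. Thus $ER_j^2\ge\rho^4/4$, which contradicts (17) when $A_1$ is large enough. So every block has at most one element, and hence exactly one.

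Finally let $I_j=\{i\}$. Decode $Y_i$ from $Z_j$ by taking the letter whose value of $\varphi_i$ is nearest to $\psi_j$. The error probability is at most $4ER_j^2/\rho^2$. For large $A_1$ these errors sum to less than $\min(\epsilon,\rho)$. Every letter of $Y_i$ has probability at least $\rho$, so each decoding rule is onto, and is therefore a relabeling. $\blacksquare$

The $M$ marginal entropies can be estimated to any inverse polynomial accuracy from polynomially many samples. Hence minimizing the empirical sum of marginal entropies, over the invertible maps with components in $\mathcal F$, recovers the values of the sources from $(KM/\epsilon\eta)^{O(1)}$ samples. We do not know how to carry out this minimization efficiently.

### B. A Lower Bound for Exact Recovery

The next construction combines the reversible majority gate of algorithmic cooling [20] with the splitting of a long parity into local pieces, as in [13]. We use the alphabet $\{0,1\}$.

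**Theorem 4.** *For infinitely many $n$ there are two invertible 4-local maps $g,g'$ on $\{0,1\}^n$, which differ by more than order and relabeling, with the following property. For every $\pi$ with $\pi_i(1)\le1/20$ for all $i$, any test that distinguishes the two models (1), with success probability at least $2/3$ under each, needs at least $\frac13(4/3)^{n^{1/4}}$ samples. This holds even if $\pi$ is known.*

*Proof.* Take a complete ternary tree of depth $d\ge8$, with a bit $z_l$ at each leaf $l$. Give each internal node the majority value of its children, and let $x_0$ be the value of the root.

At a node $v$ whose children have values $a,b,c$, record $s_v=a\oplus b$ and $t_v=a\oplus c$. The value of $v$ is $a\oplus s_vt_v$. So each child equals its parent plus a function of $(s_v,t_v)$, modulo 2. It follows that the $3^d$ bits $x_0,(s_v,t_v)_v$ are in bijection with the leaf bits, and that

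$$z_l=x_0\oplus e_{l,1}\oplus\dots\oplus e_{l,d},$$

where each $e_{l,j}$ is a function of two recorded bits.

The observed components are $x_0$, the recorded bits, new bits $w_{l,1},\dots,w_{l,d}$ for each leaf, and two more bits $x',x''$. Thus $n=(d+1)3^d+2\le4^d$. With $w_{l,d+1}=0$, let $g$ output $x'$, $x''$ and

$$y_{l,0}=x_0\oplus w_{l,1},\qquad y_{l,j}=w_{l,j}\oplus e_{l,j}\oplus w_{l,j+1}\quad(1\le j\le d).$$

This map is 4-local. It is invertible, because $\bigoplus_jy_{l,j}=z_l$ determines $x_0$ and the recorded bits, and these then determine the $w_{l,j}$.

Let $g'$ be the same map with the output $x'$ replaced by $x'\oplus x_0x''$. It is also invertible and 4-local, and the new output is not a relabeled output of $g$. The two inverse maps agree on every source vector for which $x_0=0$. So the total variation distance between the two models is at most $P(x_0=1)$.

Call $P(0)-P(1)$ the bias of a bit. The leaves are independent, with bias at least $0.9^{d+1}$. The majority of three independent bits of bias at least $u\ge0$ has bias at least $(3u-u^3)/2$. This increasing function is at least $u$ on $[0,1]$, and at least $1.375u$ on $[0,1/2]$. Since $1.375\cdot0.9^3>1$, every node at height $\lceil(d+1)/3\rceil\le d/2$ has bias at least $1/2$, and so equals 1 with probability at most $1/4$.

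Each further level turns a bound $p$ on this probability into $3p^2$. Therefore

$$P(x_0=1)\le(3/4)^{2^{d/2}}\le(3/4)^{n^{1/4}}.$$

The distance between the distributions of $N$ samples is at most $N$ times this bound, and a successful test requires it to be at least $1/3$. $\blacksquare$

The prior in which each $\pi_i(1)$ is uniform on $[0,1/20]$ is 20-smooth. Hence Theorem 1 is false without centering. There is no conflict with Theorem 3, since $g$ and $g'$ agree on almost every sample.

## V. Applications

### A. Blind Source Separation with Noise

For local maps, Algorithm 1 uses only the joint distributions of sets of at most $2r$ observed components. Suppose that every component passes independently through the same known channel, with an invertible transition matrix, before it is observed. Each required distribution is obtained from its noisy version by a fixed linear map on at most $q^{2r}$ coordinates. For fixed $q$, $r$ and channel, this increases the sample size by a constant factor. Thus $g$ is still recovered exactly, in polynomial time, under the assumptions of Theorem 1.

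The same remark on the input of the algorithm shows that it tolerates a small error in the model. It is enough that the data be within total variation distance $\delta/6$ of (1).

### B. Distributed Source Coding

The scheme of [2, Sec. VI-C] places a local pre-processor in front of $n$ separate encoders, so that their rates add up to nearly the joint entropy. It assumes that the joint distribution is known. Suppose that an $r$-local pre-processor with independent outputs exists, and that the distributions of these outputs are drawn as in Theorem 1. Then the pre-processor can be learned from polynomially many samples, and the marginal entropies of its outputs add up to exactly $H(\underline X)$. The learned map equals the true one on all inputs, up to order and relabeling. It is therefore invertible, and the scheme is lossless also on words that never appeared in the training data.

## VI. Conclusion

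We have shown that constrained ICA over a fixed alphabet, with fixed locality, can be solved from samples in polynomial time whenever a solution exists, for most source distributions under a centered prior of bounded density. The method compares pairs of candidates. It never tests a transformation for invertibility and never computes the mixing map. Without centering, the minimum entropy criterion still separates the sources with polynomially many samples, but exact recovery of the transformation may require superpolynomially many.

Three questions remain open. The exponent of $n$ in Theorem 1 is $O(r^2)$, with a large constant, and we do not know whether it can be reduced to $O(r)$. We do not know whether the values of the sources can be recovered in polynomial time when the prior is not centered. Finally, our results do not address the minimization of the total correlation when no local transformation comes close to making the components independent.

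## Appendix

**Lemma 4.** *Let $0<\theta<1$ and let $k\ge1$ be an integer. There are real numbers $c_0=1,c_1,\dots,c_k$ with $|c_j|\le2^j/(1-\theta)$ such that, for every integer $s\ge1$,*

$$\Big|\sum_{j=0}^kc_j\binom sj\Big|\le\frac{\theta^{k-s}}{1-\theta}.$$

*Proof.* Let

$$\mu(z)=\frac1\theta\cdot\frac{\theta+z}{1+\theta z}.$$

This function is analytic near the closed unit disk and is bounded on the disk by $1/\theta$. Also $\mu(0)=1$ and $\mu(-\theta)=0$.

For a function $\psi$ analytic near the disk, let $L(\psi)$ be the value at $-\theta$ of its Taylor polynomial of degree $k$ about the origin. Define $c_j=L((\mu-1)^j)$. Then $c_0=1$. Since $(\mu-1)^j$ vanishes to order $j$ at the origin, $c_j=0$ for $j>k$, and Cauchy's estimate gives

$$|c_j|\le(1+1/\theta)^j\sum_{l\ge j}\theta^l\le\frac{2^j}{1-\theta}.$$

By the binomial theorem, $\sum_jc_j\binom sj=L(\mu^s)$. The Taylor coefficients of $\mu^s$ are bounded by $\theta^{-s}$, and its full Taylor series vanishes at $-\theta$. Hence

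$$|L(\mu^s)|\le\theta^{-s}\sum_{l>k}\theta^l\le\frac{\theta^{k-s}}{1-\theta}.\qquad\blacksquare$$
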